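# A Fixed-Design Proof of the PAC Bound for Stochastic Frozen Policy Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the $\widetilde O(d^2H^7C^*/\varepsilon^3)$ PAC bound of Xia, Qiu and Tong for Stochastic Frozen Policy Iteration (FPI) under linear $Q^\pi$ realizability and single-policy concentrability. Their analysis treats the data as adaptively collected and invokes the self-normalized martingale inequality. We observe that, while the algorithm works on one stage, none of its decisions depends on the returns it is recording. Conditioning on the states visited at that stage therefore leaves a regression with a fixed design and independent noise. The resulting proof has three short lemmas, and the only theorem it imports is Hoeffding's inequality.

The printed statement has two logarithmic defects, which we demonstrate and repair. Its patience is too small for the claim to be true, and its equation for the ellipsoid tolerance sometimes has no solution. With the patience corrected, we prove the bound for the original algorithm whenever that equation is solvable. With one extra line in the algorithm, the same proof covers every $\varepsilon>24\sqrt d\,H\kappa$, where $\kappa$ is the misspecification level.

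## 1 Introduction

Linear $Q^\pi$ realizability asks that the action values of all policies be approximately linear in known features. Ke et al. [2026] introduced FPI, an efficient online algorithm for this setting when transitions are deterministic. Xia et al. [2026] handled stochastic transitions, given a reference policy that covers an optimal policy. Their algorithm, Stochastic FPI, learns one stage at a time from last to first. Their main theorem bounds the number of episodes with suboptimality above $\varepsilon$ by $\widetilde O(d^2H^7C^*/\varepsilon^3)$.

Their proof has eleven lemmas, and much of it deals with adaptivity. It timestamps the data, shows that old returns remain on-policy, builds a martingale, and controls the least-squares error at all times through a self-normalized inequality.

This machinery can be dropped. While stage $h$ is being learned, the reference policy supplies i.i.d. states at that stage. These states alone determine which actions are tried, which samples are kept, and when the stage is frozen. We may therefore *draw all the states first and the returns afterwards*. The algorithm also uses just one estimate per stage, the final one. So it suffices to analyze $H$ fixed-design regressions.

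We keep the assumptions, the rate, and the tolerance equation of Xia et al. We replace $\log(2H/\delta)$ in their patience by $\log(2H(D+1)/\delta)$, where $D$ bounds the size of a dataset. Section 5.5 shows that the theorem is false with the printed value. Section 5.6 treats the accuracies for which their tolerance is undefined.

## 2 Related Work

**Linear $Q^\pi$ realizability.** Weisz et al. [2023] obtained polynomial online sample complexity with a computationally intractable method. The closest work to ours is Xia et al. [2026], whose analysis adapts that of Ke et al. [2026]. We know of no other proof of their theorem. Zheng [2026] gives an efficient offline algorithm, but it assumes coverage of all policies.

**Fixed-design arguments.** Selecting samples without looking at their rewards, so that the rewards stay conditionally independent, is a device of Auer [2002], also used by Chu et al. [2011]. Zanette et al. [2021] study reward-free exploration by maximum uncertainty in contextual bandits, which is essentially one phase of Stochastic FPI. Our net argument is the textbook one [Lattimore and Szepesvári, 2020, Chapter 20], and our bound on the misspecification term appears in Zanette et al. [2020]. Our contribution is to notice that Stochastic FPI already has the independence these arguments need.

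**Other ingredients.** Learning backwards against a fixed state distribution is the scheme of Bagnell et al. [2003]. Like Xia et al., we use the determinant argument behind the elliptical potential lemma [Abbasi-Yadkori et al., 2011] and the telescoping identity of Kakade and Langford [2002]. We derive both in place. Our patience argument is the classical conversion of a mistake bound into a PAC bound [Angluin, 1988]. The deletion step in Section 5.6 follows exchange methods for optimal design [Fedorov, 1972, Madan et al., 2019].

## 3 Preliminaries

### 3.1 Markov Decision Processes

The MDP has disjoint stages $\mathcal S_1,\dots,\mathcal S_H$, action set $\mathcal A$, stochastic transitions, random rewards in $[0,1]$, and initial distribution $\mu$. We write $Q^\pi$ and $V^\pi$ for the value functions of a policy $\pi$, with $V^\pi=0$ after stage $H$. Let $\pi^*$ be an optimal policy. The *suboptimality gap* of $\pi$ is

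$$\mathrm{gap}(\pi)=\mathbb E_{s\sim\mu}\big[V^{\pi^*}(s)-V^\pi(s)\big].$$

The gap of an episode is that of the policy played in it. Remark 1 explains why the average over $\mu$ is necessary.

We write $\|x\|$ for the Euclidean norm and $\|x\|_A=\sqrt{x^\top Ax}$. Maxima over actions are assumed to be attained, with ties broken by a fixed rule. Throughout, $\delta\in(0,1)$ and $0<\varepsilon\le H$, since no gap exceeds $H$. The notation $\widetilde O$ hides factors polylogarithmic in $d,H,C^*,1/\varepsilon,1/\delta$.

### 3.2 Assumptions

The learner is given features $\phi(s,a)\in\mathbb R^d$ and a possibly randomized reference policy $\pi_{\rm ref}$.

**Assumption 1 (Realizability).** For each policy $\pi$ and stage $h$, some $\theta_h^\pi$ satisfies $|Q^\pi(s,a)-\langle\phi(s,a),\theta_h^\pi\rangle|\le\kappa$ on $\mathcal S_h\times\mathcal A$.

**Assumption 2 (Boundedness).** Always $\|\phi(s,a)\|\le1$ and $\|\theta_h^\pi\|\le\sqrt d\,H$.

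**Assumption 3 (Concentrability).** For each $h$, the law of $(s_h,a_h)$ under $\pi^*$ is at most $C^*$ times its law under $\pi_{\rm ref}$.

Let $\nu_h$ be the law of $s_h$ under $\pi_{\rm ref}$. Assumption 3 gives $\mathbb P^{\pi^*}[s_h\in U]\le C^*\nu_h(U)$ for $U\subseteq\mathcal S_h$.

### 3.3 Hoeffding's Inequality

Let $\xi_1,\dots,\xi_n$ be independent and centered, each confined to an interval of length $H$. For fixed $c\in\mathbb R^n$ with $\|c\|\le1$ and $t>0$, Hoeffding [1963] gives

$$\mathbb P\big[\langle c,\xi\rangle>t\big]\le e^{-2t^2/H^2}.\tag{1}$$

## 4 Algorithm: Stochastic FPI

We restate the algorithm of Xia et al. with its episodes grouped into *phases*, one per stage. Its parameters are a tolerance $\bar\varepsilon\in(0,1)$, a patience $\mathcal N\in\mathbb N^+$, and the regularizer $\lambda=1/H$. A dataset $\mathcal D_h$ of feature–return pairs $(\phi_i,q_i)$ determines a covariance and a set of *uncovered* states:

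$$\Sigma_h=\lambda I+\sum_i\phi_i\phi_i^\top,\qquad U_h=\Big\{s\in\mathcal S_h:\max_a\|\phi(s,a)\|_{\Sigma_h^{-1}}>\bar\varepsilon\Big\}.$$

**Algorithm 1.** For $h=H,\dots,1$, start with $\mathcal D_h=\emptyset$ and run the following phase.

1. Follow $\pi_{\rm ref}$ to a state $s\in\mathcal S_h$. Play an action $a$ maximizing $\|\phi(s,a)\|_{\Sigma_h^{-1}}$. Finish the episode with the policy $\hat\pi$ already frozen at later stages.
2. If $s\in U_h$, append $(\phi(s,a),q)$ to $\mathcal D_h$, where $q$ is the total reward from stage $h$ on.
3. Return to step 1, unless the last $\mathcal N+1$ episodes of the phase appended nothing, or this episode began with $\|\phi(s',a')\|_{\Sigma_h^{-1}}<\bar\varepsilon$ on all of $\mathcal S_h\times\mathcal A$.
4. Freeze the stage: set $\hat\theta_h=\Sigma_h^{-1}\sum_i\phi_iq_i$ and $\hat\pi(s)=\arg\max_a\langle\phi(s,a),\hat\theta_h\rangle$ on $\mathcal S_h$.

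After the last phase, play $\hat\pi$ in every episode.

**Parameters.** The tuning of Xia et al. uses the following functions of $\bar\varepsilon$:

$$L=\log\Big(1+\frac{4}{\lambda^2\bar\varepsilon^4}\Big),\qquad D=\frac{2dL}{\bar\varepsilon^2},\qquad \alpha=\beta+\kappa\sqrt D,$$

$$\beta=H\sqrt{d\log\Big(1+\frac D{\lambda d}\Big)+2\log\frac{2H}\delta}+H\sqrt{\lambda d}.$$

## 5 Analysis

We show that each phase is short (Lemma 1), is accurate on covered states (Lemma 2), and leaves little mass uncovered (Lemma 3). Summing over stages then gives the theorem.

### 5.1 Length of a Phase

**Lemma 1.** *A phase has at most $D$ appends and at most $(D+1)(\mathcal N+1)$ episodes.*

*Proof.* Appending $\phi$ multiplies $\det\Sigma_h$ by $1+\|\phi\|_{\Sigma_h^{-1}}^2>1+\bar\varepsilon^2\ge e^{\bar\varepsilon^2/2}$. After $k$ appends, $\operatorname{tr}\Sigma_h\le\lambda d+k$, so the AM–GM inequality gives $\det\Sigma_h\le(\lambda+k/d)^d$. Hence

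$$k\le\frac{2d}{\bar\varepsilon^2}\log\Big(1+\frac k{\lambda d}\Big).$$

Since $\log(1+x)\le\sqrt x$, we get $k\le4d/(\lambda\bar\varepsilon^4)$. Substituting this on the right gives $k\le D$. Finally, the next append or the end of the phase always comes within $\mathcal N+1$ episodes. ∎

### 5.2 Least Squares with a Fixed Design

Fix $h$ and condition on everything before its phase. This fixes $\hat\pi$ at later stages, and hence fixes $Q^{\hat\pi}$ on $\mathcal S_h\times\mathcal A$.

In each episode of the phase, the state at stage $h$ has law $\nu_h$ independently of all earlier episodes. Steps 1–3 never consult a recorded return. We can therefore generate the phase in two rounds.

- **States.** Draw $x_1,x_2,\ldots$ i.i.d. from $\nu_h$. They determine the stage-$h$ actions $a_1,a_2,\ldots$, the episodes that enter $\mathcal D_h$, and the end of the phase.
- **Returns.** Given all the states, draw the returns. They are independent, lie in $[0,H]$, and have means $Q^{\hat\pi}(x_t,a_t)$.

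From now on, $\mathcal D_h$, $\Sigma_h$ and $U_h$ denote their values at freezing. Put

$$\rho=H\sqrt{d\log25+2\log(2H/\delta)},\qquad\beta_0=\rho+H\sqrt{\lambda d}.$$

**Lemma 2.** *Let $n=|\mathcal D_h|$. With probability at least $1-\delta/(2H)$, all $s\in\mathcal S_h\setminus U_h$ and $a\in\mathcal A$ satisfy*

$$\big|\langle\phi(s,a),\hat\theta_h\rangle-Q^{\hat\pi}(s,a)\big|\le\bar\varepsilon\,(\beta_0+\kappa\sqrt n)+\kappa.$$

*Proof.* Condition on the states, which fixes the $n\times d$ matrix $\Phi$ of stored features. Let $\theta$ be a parameter for $Q^{\hat\pi}$ at stage $h$, as in Assumptions 1 and 2. The vector of stored returns is $\Phi\theta+b+\xi$, where $|b_i|\le\kappa$ and $\xi$ is as in (1). The matrix $M=\Sigma_h^{-1/2}\Phi^\top$ satisfies $MM^\top\preceq I$, so

$$\|\hat\theta_h-\theta\|_{\Sigma_h}=\big\|M\xi+Mb-\lambda\Sigma_h^{-1/2}\theta\big\|\le\|M\xi\|+\kappa\sqrt n+H\sqrt{\lambda d}.$$

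Let $W$ be a maximal set of unit vectors in $\mathbb R^d$ at pairwise distances above $1/2$. The balls of radius $1/4$ around them are disjoint and lie in a ball of radius $5/4$, so $|W|\le5^d$. By maximality, $\|z\|\le2\max_{w\in W}\langle w,z\rangle$ for every $z$. Applying (1) with $c=M^\top w$ for each $w\in W$ gives

$$\mathbb P\big[\|M\xi\|>\rho\big]\le5^de^{-\rho^2/(2H^2)}=\frac\delta{2H}.$$

Outside this event, $\|\hat\theta_h-\theta\|_{\Sigma_h}\le\beta_0+\kappa\sqrt n$. For $s\notin U_h$ we have $\|\phi(s,a)\|_{\Sigma_h^{-1}}\le\bar\varepsilon$, so Cauchy–Schwarz and Assumption 1 give the claim. ∎

### 5.3 The Uncovered Mass

**Lemma 3.** *For every $p\in(0,1)$, $\ \mathbb P[\nu_h(U_h)>p]\le(D+1)e^{-p\mathcal N}$.*

*Proof.* Condition on the states up to the $k$-th append, where $k=0$ means the start of the phase. Suppose the uncovered set then has mass above $p$. The phase can end without another append only if the next $\mathcal N$ states all miss this set, which has probability at most $e^{-p\mathcal N}$. Sum over $0\le k\le D$. ∎

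### 5.4 Main Theorem

Because $\alpha$ depends on $\bar\varepsilon$, the tolerance prescribed by Xia et al. is defined by an equation:

$$\bar\varepsilon=\frac{\varepsilon-4H\kappa}{4H\alpha}.\tag{2}$$

Their statement presupposes a solution in $(0,1)$. If there are several, we take the largest.

**Theorem 1 (PAC bound).** *Let Assumptions 1–3 hold and let $\varepsilon>8\sqrt d\,H\kappa$. Run Algorithm 1 with $\bar\varepsilon$ given by (2) and*

$$\mathcal N=\Big\lceil\frac{2H^2C^*}{\varepsilon}\log\frac{2H(D+1)}\delta\Big\rceil.\tag{3}$$

*With probability at least $1-\delta$, the number of episodes with gap above $\varepsilon$ is at most*

$$H(D+1)(\mathcal N+1)=\widetilde O\Big(\frac{d^2H^7C^*}{\varepsilon^3}\Big).$$

*Proof.* By Lemma 1, all but $H(D+1)(\mathcal N+1)$ episodes play $\hat\pi$. We bound its gap and then evaluate this count.

*The gap.* Since $\alpha\ge1$, equation (2) gives $\bar\varepsilon\le1/4$. Thus $D/(\lambda d)\ge32$ and $\beta_0\le\beta$, so the error in Lemma 2 is at most $\bar\varepsilon\alpha+\kappa=\varepsilon/(4H)$. Take $p=\varepsilon/(2H^2C^*)$ in Lemma 3, whose failure probability is then at most $\delta/(2H)$. With probability at least $1-\delta$, the error bound and $\nu_h(U_h)\le p$ hold at every stage.

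On this event, consider $Q^{\hat\pi}(s,a)-V^{\hat\pi}(s)$ for $s\in\mathcal S_h$. It never exceeds $H$. If $s\notin U_h$, it is at most $\varepsilon/(2H)$, because $\hat\pi$ is greedy for estimates accurate to $\varepsilon/(4H)$. Telescoping along a trajectory of $\pi^*$,

$$\begin{aligned}
\mathrm{gap}(\hat\pi)&=\sum_{h=1}^H\mathbb E^{\pi^*}\big[r_h+V^{\hat\pi}(s_{h+1})-V^{\hat\pi}(s_h)\big]\\
&=\sum_{h=1}^H\mathbb E^{\pi^*}\big[Q^{\hat\pi}(s_h,a_h)-V^{\hat\pi}(s_h)\big]\le H\Big(\frac\varepsilon{2H}+HC^*p\Big)=\varepsilon.
\end{aligned}$$

*The count.* We must check that the term $\kappa\sqrt D$ does not inflate $\alpha$. View $f=\bar\varepsilon\alpha=\bar\varepsilon\beta+\kappa\sqrt{2dL}$ as a function of $\bar\varepsilon$. Equation (2) reads $f=\varepsilon/(4H)-\kappa$, and $f(1)\ge1$ exceeds this value. So $f'\ge0$ at the largest solution. Since $\beta'\le0$ and $L'\le-2/\bar\varepsilon$,

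$$0\le f'\le\beta-\kappa\sqrt D/L.$$

Hence $\alpha\le(1+L)\beta$, and (2) yields

$$\frac1{\bar\varepsilon}\le\frac{8H(1+L)\beta}\varepsilon=O\Big(\frac{H^2\sqrt d}\varepsilon\log^{3/2}\frac{2H}{\delta\bar\varepsilon}\Big).$$

Therefore $1/\bar\varepsilon=\widetilde O(H^2\sqrt d/\varepsilon)$, which gives $D=\widetilde O(d^2H^4/\varepsilon^2)$ and $\mathcal N=\widetilde O(H^2C^*/\varepsilon)$. ∎

This completes the proof. The next two subsections concern the defects in the printed statement.

### 5.5 The Printed Patience Is Too Small

Xia et al. use (3) without the factor $D+1$. Their patience lemma controls a single run of episodes without an append, but a phase can start a new run after every append. The omission affects the truth of the statement.

**Proposition 1.** *Let $H=1$, $\kappa=0$, $C^*=2$, $\varepsilon=1/5$ and $\delta=1/2$, so that the printed patience is $\lceil20\log4\rceil=28$. There are instances satisfying Assumptions 1–3 on which, for any $\bar\varepsilon$, this patience gives $\mathrm{gap}(\hat\pi)\ge1/4$ with probability arbitrarily close to one.*

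*Proof.* Take states $0,1,\dots,m$, with $\mu(0)=1/2$ and $\mu(j)=1/(2m)$ for $j\ge1$. There are two actions, and $\pi_{\rm ref}$ is uniform. State $0$ has zero features and zero rewards. The other $d=2m$ state–action pairs have distinct standard basis vectors as features. At each $j\ge1$, the action favored by the tie-breaking rule pays $0$ and the other pays $1$. All three assumptions hold.

State $0$ never causes an append, so the phase ends no later than the first run of 29 consecutive zeros. The waiting time for that run is almost surely finite, and its law does not depend on $m$. As $m\to\infty$, with probability tending to one, at least $m/2$ of the states $j\ge1$ are unvisited at freezing. At each of them both estimates are zero and $\hat\pi$ loses $1$. The gap is then at least $1/4$. ∎

On this event, every episode after freezing has gap above $\varepsilon$.

**Remark 1.** Lemma 11 of Xia et al. is phrased for each initial state. No patience chosen without knowledge of $\mu$ can give that guarantee. In the example, take $m=1$ and move $\mu(0)$ close to $1$. With probability close to one, the stage freezes before state $1$ is seen. The algorithm then loses $1$ on each of its infinitely many later visits to that state.

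### 5.6 The Full Misspecification Range

Any solution of (2) satisfies $\varepsilon\ge4H\kappa\sqrt{2dL}$. It also satisfies $\bar\varepsilon\le\varepsilon/(4H)$, so $L\ge4\log(4H/\varepsilon)$. Hence no condition $\varepsilon>B\sqrt d\,H\kappa$ with an absolute constant $B$ ensures that a solution exists.

The factor $\sqrt L$ comes from the size of the dataset, and we can remove it by adding one line to step 2:

> If now $|\mathcal D_h|>4d/\bar\varepsilon^2$, delete an entry with the smallest $\|\phi_i\|_{\Sigma_h^{-1}}$, choosing the oldest in case of a tie.

**Theorem 2.** *Let Assumptions 1–3 hold. With this line added, $\bar\varepsilon=\varepsilon/(8H\beta_0)$, and $\mathcal N$ as in (3), the conclusion of Theorem 1 holds for every $\varepsilon>24\sqrt d\,H\kappa$.*

*Proof.* At all times, $\sum_i\|\phi_i\|^2_{\Sigma_h^{-1}}=\operatorname{tr}(I-\lambda\Sigma_h^{-1})\le d$. A deletion therefore multiplies $\det\Sigma_h$ by $1-\|\phi_i\|^2_{\Sigma_h^{-1}}\ge1-\bar\varepsilon^2/4$. Since $\bar\varepsilon\le1/8$, we have $(1+\bar\varepsilon^2)(1-\bar\varepsilon^2/4)\ge e^{\bar\varepsilon^2/2}$, so the proof of Lemma 1 still applies.

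Deletions do not consult returns, so Lemmas 2 and 3 are unchanged. Now $n\le4d/\bar\varepsilon^2$, and the error in Lemma 2 is at most

$$\frac\varepsilon{8H}+3\sqrt d\,\kappa\le\frac\varepsilon{4H}.$$

The gap is bounded as before. The count follows because $1/\bar\varepsilon=\widetilde O(H^2\sqrt d/\varepsilon)$ by definition. ∎

## 6 Comparison and Discussion

Table 1: Ingredients of the two proofs.

| Task | Xia et al. [2026] | This paper |
|---|---|---|
| Dataset size | Elliptical potential lemma (Lemma 1) | The same argument, given directly (Lemma 1) |
| Regression targets | Timestamps, on-policy invariant, martingale differences (Lemmas 2–4) | Draw the states first |
| Estimation error | Self-normalized inequality, uniform in time (Lemmas 5–9) | Hoeffding's inequality, for one estimate per stage (Lemma 2) |
| Uncovered mass | One run per phase (Lemma 10) | All runs (Lemma 3) |
| Suboptimality | Performance difference lemma (Lemma 11) | The same identity, derived in place |

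**Where the saving comes from.** The first and last rows are the same mathematics in both proofs. The saving is in the second and third rows, where eight lemmas become one conditioning step and one lemma. The self-normalized inequality is neither cited nor reproved. It is built for designs that react to past noise, and the design within a phase does not.

**Deleting data.** Lemma 2 holds for any rule that selects the dataset from the states, even one that discards a sample in light of later states. The selected features are then no longer predictable in the order of play, as the original argument requires. This is why Theorem 2 costs only a few more lines here.

**Open problems.** Our proof does not remove concentrability or improve the $\varepsilon^{-3}$ rate, two questions raised by Xia et al. We also have not determined whether some other tuning achieves the range of Theorem 2 without deletions.

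## 7 Conclusion

Given the states it visits at its own stage, each phase of Stochastic FPI is a fixed-design regression. With the patience corrected, the $\widetilde O(d^2H^7C^*/\varepsilon^3)$ bound follows from a determinant count, Hoeffding's inequality, union bounds, and a telescoping sum.

## References

Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

D. Angluin. Queries and concept learning. *Machine Learning*, 2:319–342, 1988.

P. Auer. Using confidence bounds for exploitation-exploration trade-offs. *Journal of Machine Learning Research*, 3:397–422, 2002.

J. A. Bagnell, S. Kakade, A. Y. Ng, and J. Schneider. Policy search by dynamic programming. *NeurIPS*, 2003.

W. Chu, L. Li, L. Reyzin, and R. Schapire. Contextual bandits with linear payoff functions. *AISTATS*, 2011.

V. V. Fedorov. *Theory of Optimal Experiments*. Academic Press, 1972.

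W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.

Y. Ke, Z. Zhang, and R. Wang. Frozen policy iteration: Computationally efficient RL under linear $Q^\pi$ realizability for deterministic dynamics. *ICLR*, 2026. arXiv:2603.00716.

T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

V. Madan, M. Singh, U. Tantipongpipat, and W. Xie. Combinatorial algorithms for optimal design. *COLT*, 2019.

G. Weisz, A. György, and C. Szepesvári. Online RL in linearly $q^\pi$-realizable MDPs is as easy as in linear MDPs if you learn what to ignore. *NeurIPS*, 2023.

D. Xia, R. Qiu, and H. Tong. Frozen policy iteration for MDPs with stochastic transitions under linear $Q^\pi$ realizability. Manuscript, April 2026.

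A. Zanette, K. Dong, J. Lee, and E. Brunskill. Design of experiments for stochastic contextual linear bandits. *NeurIPS*, 2021. arXiv:2107.09912.

A. Zanette, A. Lazaric, M. Kochenderfer, and E. Brunskill. Learning near optimal policies with low inherent Bellman error. *ICML*, 2020.

Z. Zheng. Computationally efficient offline policy optimization with all-policy linear realizability. arXiv:2611.11423, 2026.
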